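\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,a4wide,enumerate}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ex}{\mathcal{E}}

\title[The cost of a stationary signal constraint]{The first-order cost of constraining a singular control to the times of a stationary signal process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare singular control of a one-dimensional diffusion with control that may act only at the times of an independent stationary point process, run at speed $\lambda$. We assume smoothness, shape and integrability conditions on the data and a tail condition on the gaps between signals. We then find the exact term of order $1/\lambda$ in the difference of the values, for the ergodic criterion and, after Abelian normalization, uniformly in the discount rate. In the ergodic problem, and below the singular barrier in the discounted one, the signals enter through one constant $c$. If $a/\lambda$ is the mean waiting time for a signal, then $a/5\le c\le a$. For time-reversible Markov renewal signals, and in particular for renewal signals, $c=a/2$. For renewal signals we also find the optimal correction of order $\lambda^{-1/2}$ to the barrier. The diffusion need not be recurrent.
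\end{abstract}

\vspace{10pt}
\noindent 2020 \textit{Mathematics Subject Classification}: 93E20, 60J60, 60G40, 60G55

\section{Introduction}

This paper measures how much is lost when the controller of a one-dimensional diffusion has to wait for opportunities to act. Two kinds of problems are compared, each with a discounted and an ergodic criterion:
\begin{itemize}
\item[(A)] singular control problems, where the state can be pushed down at any time;
\item[(B)] constrained problems, where it can be pushed down only at the times $T_n/\lambda$, and $(T_n)$ is a stationary point process independent of the driving noise.
\end{itemize}
For Poisson signals, the problems in (B) were solved in \cite{Le,LSe}. Lempa and Saarinen \cite{LS} showed that their values and thresholds converge to those of (A) as $\lambda\to\infty$, and that for a recurrent diffusion the discounted problems converge to the ergodic ones as the discount rate $r$ vanishes. These limits are taken one at a time and come without rates.

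Convergence as $\lambda\to\infty$ is also known for two-sided control \cite{Sa1}, for L\'evy processes \cite{NY} and for the stopping of Hunt processes \cite{LR}, all with Poisson signals. Renewal signals of fixed intensity are treated in \cite{MR1,MR2}, and Abelian limits for singular problems in \cite{AH,Sa2}. Finer asymptotics are available in special cases. Wang \cite{Wa} derived them from the explicit solution for Brownian motion with quadratic cost and Poisson signals; see \cite{DW1} for a stopping analogue. Closest to our work is that of Dupuis and Wang \cite{DW2} on stopping a diffusion on a grid of mesh $h$. Assuming that a threshold rule is optimal, they found the terms of order $h$ in the value and of order $\sqrt h$ in the threshold. Such threshold corrections go back to Chernoff \cite{Ch} and Siegmund \cite{Si}; Erlang sampling of Brownian motion is studied in \cite{JL}.

Our main contribution is an expansion for general stationary signal processes. The gaps may be dependent, and the signals may carry information about future signals. Let $V,\beta$ be the constrained values, $V_s,\beta_s$ the singular values, and $y_r$ the singular barrier. Under Assumptions \ref{A1}--\ref{A3} below, and in the notation of Sections 2 and 3, Theorem \ref{T2} gives
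\[
V(x)-V_s(x)=\frac c\lambda\,\theta_r'(y_r)\frac{\psi_r(x)}{\psi_r'(y_r)}+o\Big(\frac1{r\lambda}\Big)\quad(x\le y_r),
\qquad
\beta-\beta_s=\frac c\lambda\,\frac{\theta_0'(y_0)}{S'(y_0)m(l,y_0)}+o\Big(\frac1\lambda\Big).
\]
The first expansion is uniform over the discount rates for which Assumption \ref{A1} is imposed. The second holds when these rates extend down to $0$. The constant $c$ depends only on the signal process. With $a=\E T_1$ it satisfies $a/5\le c\le a$, and $c=a/2$ for time-reversible Markov renewal signals (Proposition \ref{P1}). Thus Poisson signals cost, to first order, twice as much as periodic signals of the same intensity. For renewal signals, Theorem \ref{T1} gives the cost of a threshold policy and the best threshold. We assume neither recurrence nor that a threshold policy is optimal in (B).

We need more smoothness than \cite{LS}, and we do not treat the limit $r\to0$ at fixed $\lambda$. For non-reversible signals we characterize and bound $c$ but have no closed formula.

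The proof splits a control into stopping times along the stochastic flow, an idea from \cite{KS,BK}. The stopping problems are then rescaled to a Brownian one. For periodic signals and constant thresholds, its cost is the functional that appears in \cite{DW2}. We evaluate the optimal cost by time reversal.

Section 2 describes the diffusion and its flow. Section 3 states the problems and represents the loss caused by the constraint. The expansions are proved in Section 4, and Section 5 gives two examples.

\section{Underlying dynamics}

Let $W$ be a Wiener process and let $I=(l,\infty)$, where $l=0$ or $l=-\infty$. The uncontrolled state solves
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\in I.
\]
Throughout, $\mu\in C^1(I)$, $0<\sigma\in C^2(I)$, both boundaries are natural, and $\E_x\sup_{s\le t}X_s^+<\infty$ for all $x,t$. We write $\zeta_z$ for the hitting time of $z$, and $C$ for constants that may change from line to line.

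We use the classical objects of \cite[Ch.~II]{BS}: the generator $\A=\frac12\sigma^2\partial^2+\mu\partial$, the scale density $S'$, the speed density $m'=2/(\sigma^2S')$, and the increasing and decreasing fundamental solutions $\psi_r,\varphi_r$ of $\A f=rf$. The resolvent $R_r$ acts on the class $\mathcal L_1^r$ of functions with $\E_x\int_0^\infty e^{-rt}|f(X_t)|dt<\infty$. It is given by
\begin{equation}\label{res}
R_rf(x)=B_r^{-1}\Big(\varphi_r(x)\int_l^x\psi_rfm'+\psi_r(x)\int_x^\infty\varphi_rfm'\Big),
\end{equation}
where $B_r=(\psi_r'\varphi_r-\varphi_r'\psi_r)/S'$. Normalize $\psi_r(1)=1$, put $\psi_0\equiv1$, and define
\[
m_r(x)=\int_l^x\psi_r(z)m'(z)dz,\qquad h_r=S'm_r .
\]
For $r>0$ we have $\E_xe^{-r\zeta_z}=\psi_r(x)/\psi_r(z)$ when $x\le z$. Since $l$ is natural,
\begin{equation}\label{hint}
\psi_r(x)=r\int_l^xh_r(y)dy .
\end{equation}
The rate $r=0$ is used only when $m_0(x)=m(l,x)$ is finite. Then $S(l+)=-\infty$, so $X$ reaches every higher level and $\psi_r\to1$ locally uniformly as $r\to0$.

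Let $F(x)=\int_1^xdz/\sigma(z)$. The equation for $F(X)$ has additive noise and a $C^1$ drift, so it can be solved pathwise. Hence the solutions $\Phi_t(y)$ started from $y\in I$ form a flow of increasing $C^1$ maps. Since $\psi_r(l+)=0$ for $r>0$, the time that $\Phi(y)$ needs to reach a fixed level tends to infinity as $y\downarrow l$. In particular $\Phi_t(l+)=l$. Along $X=\Phi(y)$ we set
\[
\Lambda_t=e^{-rt}\Phi_t'(y)=\frac{\sigma(X_t)}{\sigma(y)}\exp\int_0^t\Big[\sigma\Big(\frac\mu\sigma-\frac{\sigma'}2\Big)'-r\Big](X_s)\,ds .
\]
By It\^o's formula, if $f'$ is locally Lipschitz, then
\begin{equation}\label{ito}
d(\Lambda f(X))=\Lambda\,\hat\A f(X)\,dt+\Lambda\,(\sigma f)'(X)\,dW,
\end{equation}
where $\hat\A f=\frac12\sigma^2f''+(\mu+\sigma\sigma')f'+(\mu'-r)f$. Note that $\hat\A(f')=((\A-r)f)'$.

\begin{lemma}\label{L1}
The process $\Lambda h_r(X)$ is a positive local martingale. Let $y\le z$, and under $\hat\PP_y$ let $X$ start from $y$ and have drift $\mu+\sigma\sigma'+\sigma^2h_r'/h_r$ up to time $\zeta_z$. Then $\zeta_z<\infty$ $\hat\PP_y$-a.s. For every stopping time $\tau\le\zeta_z$ and every $\mathcal F_\tau$-measurable $U\ge0$,
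\[
\E_y[\Lambda_\tau h_r(X_\tau)U;\tau<\infty]=h_r(y)\hat\E_y[U].
\]
\end{lemma}
\begin{proof}
Differentiating $\frac12\sigma^2h_r'+\mu h_r=\psi_r$ gives $\hat\A h_r=0$. By \eqref{ito} and Girsanov's theorem, the identity holds for stopping times bounded by a constant and by the exit time from a compact interval. The new scale density is a multiple of $m'/m_r^2$, and
\[
\int_l^y\frac{m'}{m_r^2}\ge\frac1{\psi_r(y)}\int_l^y\frac{m_r'}{m_r^2}=\infty .
\]
So under $\hat\PP_y$ the process reaches $z$ without approaching $l$. Monotone convergence removes the localization.
\end{proof}

\section{The control problems}

Let $\pi$ be the running cost and $\gamma>0$ the cost per unit of control. Define
\[
\theta_r(x)=\pi(x)+\gamma(\mu(x)-rx),\qquad \Theta_r(x)=\frac1{m_r(x)}\int_l^x\theta_r\psi_rm' .
\]
We fix a set of discount rates $\RR=[r_0,r_1]$, where $0\le r_0\le r_1$ and $r_1>0$. The ergodic problems are included when $r_0=0$.

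\begin{assumption}\label{A1}
The data satisfy the following conditions.
\begin{enumerate}
\item $\pi\ge0$ is locally Lipschitz. It is non-decreasing, or first non-increasing and then non-decreasing.
\item For each $r\in\RR$ there is $x_r^*\in I$ such that $\theta_r$ is strictly decreasing on $(l,x_r^*]$ and is $C^1$ with $\theta_r'>0$ on $(x_r^*,\infty)$. Moreover, $\theta_r>\Theta_r$ at some point.
\item $\int_l^1(1+|x|+|\mu|+\pi)\psi_{r_0}m'\,dx<\infty$, and $\psi_{r_0}/S'\to0$ at $l$.
\item Either $|x|\le C(1+\pi(x))$, or $r_0>0$ and $\mathrm{id}\in\mathcal L_1^{r_0}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The \emph{signal process} $(T_n,\xi_n)_{n\in\mathbb Z}$, with $T_0\le0<T_1$, is a stationary simple point process of unit intensity with marks in a Polish space. It is independent of $W$, and
\[
a=\E T_1<\infty .
\]
For $n\ge1$, the conditional law of $(T_{n+1}-T_n,\xi_{n+1})$ given $\mathcal G_n=\sigma(T_j,\xi_j:j\le n)$ is $\Pi(\xi_n,\cdot)$ for a fixed kernel $\Pi$.
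\end{assumption}

\begin{assumption}\label{A3}
Let $\theta^\uparrow(x)=\theta_{r_0}(x\vee x^*_{r_0})-\theta_{r_0}(x^*_{r_0})$. For every $x$, the function $k_x(t)=\E_x\int_0^t\theta^\uparrow(X_s)ds$ is finite, and
\[
\lambda\,\E[k_x(2T_1/\lambda);T_1>\lambda]\to0\qquad\text{as }\lambda\to\infty .
\]
\end{assumption}

A few comments are in order. The last condition in (2) holds whenever $\theta_r(\infty)=\infty$. Also, $x_r^*\ge x_{r_0}^*$, because $\theta_r-\theta_{r_0}$ is non-increasing. Condition (3) concerns only the lower boundary, so $X$ may drift to $+\infty$.

The Markov property in Assumption \ref{A2} is no restriction. One can take the history $(T_{n-j}-T_n,\xi_{n-j})_{j\ge0}$ as the mark, and the corresponding conditional law under the Palm distribution as $\Pi$. We call the signals \emph{reversible} if, for marks having this Markov property, the random sets $\{(-T_n,\xi_n)\}$ and $\{(T_n,\xi_n)\}$ have the same law. By \emph{renewal signals} we mean a stationary renewal process without marks; these are reversible. If $\Delta$ is a gap under the Palm distribution, then $\E\Delta=1$ and $a=\E\Delta^2/2$.

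Assumption \ref{A3} holds if $k_x(t)\le C_x(1+t)^p$ and $\E T_1^p<\infty$ for some $p\ge1$. It also holds if $\theta^\uparrow\in\mathcal L_1^r$ for some $r$ and $T_1$ has an exponential moment, as in the Poisson case.

The controlled state solves $dX^D=\mu(X^D)dt+\sigma(X^D)dW-dD$ with $X_{0-}^D=x$, and it must stay in $I$. In the singular problems, $D$ is any non-decreasing, right-continuous adapted process with $D_{0-}=0$. We may let the filtration contain the whole signal process from time $0$. In the constrained problems, $D$ moves only at the times $T_n/\lambda$, $n\ge1$, and its $n$-th jump is measurable with respect to $\mathcal G_n\vee\sigma(W_{t\wedge T_n/\lambda}:t\ge0)$. The criteria are
\begin{align*}
J_r(x,D)&=\E_x\int_{[0,\infty)}e^{-rt}\big(\pi(X_t^D)dt+\gamma\,dD_t\big),\\
J_e(x,D)&=\limsup_{T\to\infty}\frac1T\E_x\Big[\int_0^T\pi(X^D_t)dt+\gamma D_T\Big].
\end{align*}
Their infima are $V_s,\beta_s$ in the singular problems and $V,\beta$ in the constrained ones. In \cite{LS} the ergodic criterion is a lower limit. Along the threshold policies that are optimal there the limit exists, so the two values agree.

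The barrier solution in the next two lemmas is classical; see \cite{Al,AH}. We derive it in a form that is continuous in $r$ and shows the loss of every other policy.

\begin{lemma}\label{L2}
For $r\in\RR$, the function $\Theta_r-\theta_r$ has a unique zero $y_r$ and is positive to the left of it. Both $y_r>x_r^*$ and $\kappa_r=\theta_r'(y_r)>0$ are continuous in $r$. Define
\begin{gather*}
p_r(x)=\int_{x\wedge y_r}^{y_r}\frac{(\Theta_r-\theta_r)m'}{m_r},\qquad q_r=h_rp_r,\\
\ell_r(x)=\theta_r(x\vee y_r)-\theta_r(y_r),\qquad u_r(x)=\gamma x+\int_x^\infty q_r .
\end{gather*}
Then $u_r$ is $C^2$ and bounded below, and
\begin{equation}\label{hjb}
(\A-r)u_r+\pi=\theta_r(y_r)+\ell_r,\qquad \gamma-u_r'=q_r .
\end{equation}
If $r>0$, then $u_r\le C(1+x^+)+R_r\pi_\downarrow$, where $\pi_\downarrow(x)=\inf_{z\le x}\pi(z)$.
\end{lemma}
\begin{proof}
We have $m_r(x)(\theta_r-\Theta_r)(x)=\int_l^x(\theta_r(x)-\theta_r(z))\psi_r(z)m'(z)dz$. This is negative on $(l,x_r^*]$ and has derivative $m_r\theta_r'>0$ beyond $x_r^*$. It is jointly continuous in $(r,x)$, because $\psi_r\le\psi_{r_0}$ on $(l,1]$. The claims on $y_r$ and $\kappa_r$ follow.

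Let $w=u_r-\gamma x$. On $(l,y_r]$ we have $\psi_rp_r'=\Theta_r'$, so $(\psi_rp_r)'=\Theta_r'-rw'$. Integrating from $y_r$ gives $\psi_rp_r=\Theta_r-\theta_r(y_r)-rw$. Hence
\[
\A w=-(m_rp_r)'/m'=rw+\theta_r(y_r)-\theta_r\qquad\text{on }(l,y_r].
\]
As $w=0$ on $[y_r,\infty)$ and $q_r'(y_r)=0$, this proves \eqref{hjb}.

By Assumption \ref{A1}(3), $(\psi_r-x\psi_r')/S'=\int_l^x(\mu(z)-rz)\psi_r(z)m'(z)dz$. Together with the formula for $\psi_rp_r$, this yields
\[
\frac{\psi_ru_r'-\psi_r'u_r}{S'}(x)=\int_l^x(\theta_r(y_r)-\pi)\psi_rm',\qquad x\le y_r .
\]
If $r>0$, then by \eqref{res} the function $R_r(\pi\one_{(l,y_r]})-\theta_r(y_r)/r$ satisfies the same identity. So on $(l,y_r]$ it differs from $u_r$ by a multiple of $\psi_r$. Both bounds follow, since $\pi\one_{(l,y_r]}-\pi_\downarrow$ is bounded. If $r=0$ and $l=0$, then $u_0\ge0$. If $r=0$ and $l=-\infty$, then $\pi(-\infty)=\infty$, and the identity shows that $u_0'<0$ near $-\infty$.
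\end{proof}

With $D^c$ the continuous part of $D$, define the cumulative loss
\[
L_t=\int_0^te^{-rs}\big(\ell_r(X_s^D)ds+q_r(X_s^D)dD^c_s\big)+\sum_{s\le t}e^{-rs}\int_{X^D_s}^{X^D_{s-}}q_r(z)dz .
\]

\begin{lemma}\label{L3}
For $0<r\in\RR$ we have $V_s=u_r+\theta_r(y_r)/r$ and $J_r(x,D)=V_s(x)+\E_xL_\infty$ for every $D$. If $r_0=0$, then $\beta_s=\theta_0(y_0)$ and, with $r=0$ in $L$,
\[
J_e(x,D)\le\beta_s+\limsup_{T\to\infty}\E_xL_T/T .
\]
\end{lemma}
\begin{proof}
Let $\mathcal C_t$ be the discounted cost up to time $t$. By \eqref{hjb},
\[
e^{-rt}u_r(X^D_t)+\mathcal C_t-\theta_r(y_r)\int_0^te^{-rs}ds-L_t
\]
is a local martingale. Localize it by exit times $\varrho_j$ from compact intervals. Since $u_r$ is bounded below, we obtain $J_r\le u_r+\theta_r(y_r)/r+\E L_\infty$ for $r>0$, and $J_e\le\theta_0(y_0)+\limsup\E L_T/T$.

For the converse, let $r>0$ and $J_r<\infty$, and put $\varrho=t\wedge\varrho_j$. After time $\varrho$, the process $X^D$ lies below the uncontrolled solution started from $X^D_\varrho$. As $\pi_\downarrow\le\pi$ is non-increasing,
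\[
\E[e^{-r\varrho}R_r\pi_\downarrow(X^D_\varrho)]\le\E\int_\varrho^\infty e^{-rs}\pi(X_s^D)ds ,
\]
and this vanishes as $j\to\infty$ and then $t\to\infty$. Since $X^D\le\Phi(x)$, dominated convergence gives $\E[e^{-r\varrho}(X^D_\varrho)^+]\to e^{-rt}\E(X_t^D)^+$ as $j\to\infty$. By Assumption \ref{A1}(4) this limit is integrable in $t$, so it vanishes along a sequence $t\to\infty$. The upper bound on $u_r$ now gives the reverse inequality.

Reflection at $y_r$ has $L=0$, which identifies $V_s$. Finally, $J_e\ge\limsup_{r\to0}rJ_r$ by Abel's theorem, and $rV_s\to\theta_0(y_0)$. This identifies $\beta_s$.
\end{proof}

To treat both criteria together, we write
\[
\Ex_r(x,D)=r\big(J_r(x,D)-V_s(x)\big)\quad(r>0),\qquad \Ex_0(x,D)=J_e(x,D)-\beta_s .
\]
Let $\Ex_r(x)$ be the infimum over constrained policies. Abel's theorem gives
\begin{equation}\label{abel}
\Ex_0(x,D)\ge\limsup_{r\downarrow0}\Ex_r(x,D).
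\end{equation}

We shall often use the following \emph{restart property}. Let $\eta$ be a finite stopping time of the diffusion alone. Given the path of the diffusion, the signal process seen from time $\eta$ has its original law, by independence and stationarity.

A constrained policy can be written as $X^D_t=\Phi_t(Y_t)$, where $Y_0=x$ and $Y$ is non-increasing and moves only at signal times. Conversely, every such adapted $Y$ defines a policy. For $y\le x$ we call $\tau_y=\inf\{t:Y_t<y\}$ the \emph{removal time} of $y$. For a stopping time $\tau$, let
\[
G(y,\tau)=\E_y\Big[\int_0^\tau\Lambda_t\ell_r'(X_t)dt+\Lambda_\tau q_r(X_\tau)\one_{\{\tau<\infty\}}\Big].
\]

\begin{lemma}\label{L4}
For a constrained policy and $r>0$,
\begin{equation}\label{labels}
\Ex_r(x,D)=r\int_l^xG(y,\tau_y)dy .
\end{equation}
Now let $r\in\RR$ and $z<y_r$. Suppose that for all $y\le z$, the time $\tau_y-\zeta_z$ is positive and is one fixed function $\tau$ of the path and the signals seen from $\zeta_z$. Then $G(y,\tau_y)=h_r(y)G(z,\tau)/h_r(z)$ for $y\le z$. If in addition $r=0$ and $\int_z^{x\vee z}G(y,\tau_y)dy<\infty$, then
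\begin{equation}\label{erg}
\Ex_0(x,D)\le G(z,\tau)/h_0(z).
\end{equation}
\end{lemma}
\begin{proof}
A change of variables gives
\[
\ell_r(X^D_t)=\int_l^x\one_{\{t<\tau_y\}}\ell_r'(\Phi_t(y))\Phi_t'(y)dy,\qquad
\int_{X_t^D}^{X^D_{t-}}q_r=\int_l^x\one_{\{\tau_y=t\}}q_r(\Phi_t(y))\Phi_t'(y)dy .
\]
All terms are non-negative, so \eqref{labels} follows from Lemma \ref{L3} and Tonelli's theorem. The second claim follows from Lemma \ref{L1} and the restart property.

Let $r=0$. A point $y\le z$ contributes nothing to $L_T$ unless $\zeta_z\le T$. Thus
\[
\E L_T\le C+G(z,\tau)f(T),\qquad f(T)=\int_l^{x\wedge z}\E_y[\Lambda_{\zeta_z};\zeta_z\le T]dy .
\]
By Lemma \ref{L1} and \eqref{hint}, the Laplace--Stieltjes transform of $f$ at $r>0$ is $\psi_r(x\wedge z)/(rh_r(z))$. This is asymptotic to $1/(rh_0(z))$ as $r\to0$. Karamata's Tauberian theorem gives $f(T)/T\to1/h_0(z)$, and Lemma \ref{L3} gives \eqref{erg}.
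\end{proof}

\section{Main results}

We begin with the problem that defines $c$. Under $\PP_z$, let $Z=z+B$, where $B$ is a Brownian motion independent of the signals. A \emph{rule} is a time $\tau\in\{T_1,T_2,\dots,\infty\}$ with $\{\tau=T_n\}\in\mathcal G_n\vee\sigma(Z_{t\wedge T_n}:t\ge0)$. An \emph{extended rule} may also equal $0$ on an event in $\mathcal G_0$. Put
\begin{equation}\label{cdef}
\Psi(\tau)=\int_0^\tau\one_{\{Z_t>0\}}dt+(Z_\tau^-)^2,\qquad v(z)=\inf_\tau\E_z\Psi(\tau),\qquad c=\inf_{z\le0}v(z),
\end{equation}
where $\tau$ runs over rules and $\Psi(\infty)=\infty$. Let $\eta_z=\inf\{t\ge0:Z_t\ge z\}$, and let $d(t)$ be the first signal time strictly after $t$.

The processes $(Z^\pm)^2-\int_0^\cdot\one_{\{\pm Z>0\}}dt$ are martingales. Hence, starting from a non-negative position, waiting a given time $t$ and then stopping has expected cost exactly $t$. One may also wait for a higher level and restart there. It follows that $v\le a$, that $v$ is non-decreasing on $(-\infty,0]$, and that $v(-\infty)=c$. Since every rule is at least $T_1$, also $v(\infty)=a$.

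\begin{lemma}\label{L5}
Regard a rule $\tau$ as a function of $B$ and the signals. If its cost is finite for one starting point, then $\sup_{t\le\tau}B_t$ and $B_\tau$ are square integrable, and
\begin{equation}\label{square}
\E_z\Psi(\tau)=\E(z+B_\tau)^2-(z^+)^2\qquad\text{for all }z .
\end{equation}
There is a measurable function $\alpha$ with values in $[-\infty,0]$ such that
\[
\tau^*=\inf\{T_n:n\ge1,\ Z_{T_n}\ge\alpha(\xi_n)\}
\]
is optimal for every starting point.
\end{lemma}
\begin{proof}
We have $\E_z(Z^+_{t\wedge\tau})^2=(z^+)^2+\E_z\int_0^{t\wedge\tau}\one_{\{Z>0\}}ds$. Doob's inequality gives the integrability of the supremum, and that of $B_\tau$ follows. Letting $t\to\infty$ proves \eqref{square}.

Consider stopping the Markov chain $(\xi_n,Z_{T_n})$. The costs are non-negative, and never stopping has infinite cost. Value iteration started from zero therefore increases to the measurable value function $U(\xi,z)$, and it is optimal to stop as soon as $U=(z^-)^2$.

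Continuation at $(\xi,z)$ requires $z<0$. The argument for \eqref{square} applies to the signals restarted from $\xi$. So continuation occurs exactly when some rule of finite cost satisfies $2z\E B_\tau+\E B_\tau^2<0$. In that case $\E B_\tau>0$, and the inequality persists for all smaller $z$ and for slightly larger $z$. The continuation set is thus of the form $(-\infty,\alpha(\xi))$.
\end{proof}

For $K,M>0$ we introduce a truncated cost and a truncated version of $\tau^*$:
\begin{align*}
\Psi_{K,M}(\tau)&=\int_0^{\tau\wedge\eta_K}\one_{\{Z_t>0\}}dt+(Z_\tau^-\wedge M)^2\one_{\{\tau\le\eta_K\}},\\
\tau^{K,M}&=d(\eta_K)\wedge\inf\{T_n:n\ge1,\ Z_{T_n}\ge\alpha(\xi_n)\vee(-M)\}.
\end{align*}

\begin{lemma}\label{L6}
There are numbers $e(K,M)$ with $\lim_{K\to\infty}\lim_{M\to\infty}e(K,M)=0$ such that:
\begin{enumerate}[(a)]
\item $\E_{-M}\Psi_{K,M}(\tau)\ge c-e(K,M)$ for every extended rule $\tau$;
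\item $\E_z[Z_{\tau^*}^2;Z_{\tau^*}\le-M]\le e(K,M)$ for $z\le0$;
\item $\E_z\Psi(\tau^{K,M})\le v(z)+e(K,M)$ for $z\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an integrable $U\ge0$, let $\omega(U,p)=\inf_{N>0}\{Np+\E(U-N)^+\}$. Then $\E[U;A]\le\omega(U,\PP(A))$, and $\omega(U,0+)=0$. By the restart property, the law of $U_K=\Psi(d(\eta_K))$ is the same for all $z\le0$, and its mean is $K^2+a$. We take
\[
e(K,M)=\omega(T_1,a/K^2)+\omega(U_K,a/M^2).
\]

Let $z\le0$ and $\E_z\Psi_{K,M}(\tau)\le a$. The martingale property gives $\PP_z(\eta_K<\tau)\le a/K^2$. Markov's inequality gives $\PP_z(\tau\le\eta_K,Z_\tau\le-M)\le a/M^2$. Keep $\tau$ on $A=\{\tau\le\eta_K,Z_\tau>-M\}$, and replace it by $d(\eta_K)$ elsewhere. The result is a rule if $\tau$ is a rule or if $z=-M$. On $\{\eta_K<\tau\}$, the conditional expected cost after $\eta_K$ is $d(\eta_K)-\eta_K$, which has the law of $T_1$. Therefore
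\[
v(z)\le\E_z\Big[\int_0^{\tau\wedge\eta_K}\one_{\{Z_t>0\}}dt+(Z_\tau^-)^2\one_A\Big]+e(K,M).
\]
This proves (a), since (a) is trivial when the truncated cost exceeds $a$. Taking $\tau=\tau^*$ and subtracting from $v(z)=\E_z\Psi(\tau^*)$ proves (b).

On $\{Z_{\tau^*}\ge-M\}$ we have $\tau^{K,M}=\tau^*\wedge d(\eta_K)$. On the complement, the terminal cost of $\tau^{K,M}$ is at most $M^2\le\Psi(\tau^*)$, unless $\tau^{K,M}=d(\eta_K)$. Hence
\[
\Psi(\tau^{K,M})\le\Psi(\tau^*)+(Z^-_{d(\eta_K)})^2\one_{\{\eta_K<\tau^*\}}+U_K\one_{\{Z_{\tau^*}<-M\}} ,
\]
and (c) follows from the same probability bounds.
\end{proof}

The next proposition evaluates $c$. The integral in (c) is Siegmund's formula for the mean limiting overshoot of a random walk \cite[Ch.~X]{Si}, and we include a short derivation.

\begin{proposition}[The constant of the signal process]\label{P1}
Under Assumption \ref{A2}:
\begin{enumerate}[(a)]
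\item $a/5\le c\le a$.
\item If the signals are reversible, then $c=a/2$.
\item For renewal signals, let $\tau^s=\inf\{T_n:n\ge1,\ Z_{T_n}\ge-s\}$. Then for $z\le\min(0,-s)$,
\[
\E_z\Psi(\tau^s)=\frac a2+(s-\rho)^2,\qquad \rho=-\frac1\pi\int_0^\infty\log\E\big[e^{-u^2T_1/2}\big]\frac{du}{u^2},
\]
where $\pi$ in the last formula is the usual constant.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The upper bound was noted above. Start from $-M$, reveal all the signals at time $0$, and let
\[
\eta=\inf\{t:d(t)-t\ge5(Z_t^-)^2\}\le\eta_0,\qquad \bar Z=\max_{t\le\eta}Z_t\le0 .
\]
On $\{\tau\le\eta\}$ we have $\Psi(\tau)\ge\bar Z^2$. On $\{\tau>\eta\}$ we have $\tau\ge d(\eta)\ge\eta+5Z_\eta^2$. There the conditional expected running cost is at least
\[
Z_\eta^2\,\E\big((\sqrt5B_1-1)^+\big)^2\ge Z_\eta^2\ge\bar Z^2 ,
\]
since the expectation equals $1.15\ldots$. For $0<u<M$, the event $d(\eta_{-u})-\eta_{-u}\ge5u^2$ implies $\bar Z\le-u$. Hence $v(-M)\ge\int_0^M2u\,\PP(T_1\ge5u^2)du$, which tends to $a/5$.

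(b) By Tanaka's formula and Lemma \ref{L5}, the expected local time at $z$ before $\tau^*$ is
\[
g(x,z)=2\E_x(Z_{\tau^*}-z)^+-2(x-z)^+ .
\]
Under $\int dx\,\PP_x$, reversing both the path and the signals on $[0,t]$ preserves the measure. It also preserves the event $\{\tau^*>t\}$, which says that $Z_{T_n}<\alpha(\xi_n)$ at all signal times in that interval. Integrating over $t$ gives $g(x,z)=g(z,x)$ for almost all $(x,z)$. Choose $x_j\downarrow-\infty$, with $x_1<0$, such that $g(x_j,z)=g(z,x_j)$ for all $j$ and almost all $z$.

By \eqref{square}, $v(z)-(z^-)^2=\inf_\tau(2z\E B_\tau+\E B_\tau^2)$, the infimum being over rules of finite cost. This function is concave, and its derivative is $2\E_zB_{\tau^*}$ wherever it exists. Consequently, for almost all $z$ and for $x_j<z$,
\begin{equation}\label{call}
\E_{x_j}(Z_{\tau^*}-z)^+=\tfrac12g(z,x_j)=\E_zB_{\tau^*}+\E_z(x_j-Z_{\tau^*})^+\ \downarrow\ z^-+\tfrac12v'(z).
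\end{equation}
Integrating over $z>0$ gives $\E_{x_j}(Z^+_{\tau^*})^2\to a-v(0)$.

The laws of $Z_{\tau^*}$ under $\PP_{x_j}$ have second moments $v(x_j)\le a$. Along a subsequence they converge weakly to a law $\nu$. By \eqref{call}, for almost all $z<0$,
\[
\tfrac12v'(z)=\int(y-z)^+\nu(dy)+z=\int y\,\nu(dy)+\int(z-y)^+\nu(dy).
\]
As $v$ is bounded, letting $z\to-\infty$ shows that $\nu$ has mean zero. Integrating over $z<0$ then gives $\int(y^-)^2\nu(dy)=v(0)-c$. By Lemma \ref{L6}(b), this is the limit of $\E_{x_j}(Z^-_{\tau^*})^2$ along the subsequence. Adding the two parts yields $c=\lim v(x_j)=a-c$.

(c) Now $\alpha$ is a constant. It is finite, since the cost of $T_1$ is unbounded as $z\to-\infty$. By the restart property, the overshoot $\Upsilon=Z_{\tau^s}+s$ has one and the same law for all $z\le-s$. As a function of $B$, the rule $\tau^s$ is $\tau^*$ for another starting point. So \eqref{square} gives $\E_z\Psi(\tau^s)=\E(\Upsilon-s)^2$ for $z\le\min(0,-s)$. The minimum over $s$ is $c$, because $\tau^*$ is among these rules. Hence $\operatorname{Var}\Upsilon=a/2$ by (b). It remains to show that $\E\Upsilon=\rho$.

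Let $H$ be the ascending ladder height of the symmetric random walk with steps $B_\Delta$. It has a density and a finite mean. By the renewal theorem, $\Upsilon$ has density $\PP(H>y)/\E H$, so
\[
f(u):=\E e^{iu\Upsilon}=\frac{\E e^{iuH}-1}{iu\E H}.
\]
The Wiener--Hopf factorization \cite[Ch.~XVIII]{Fe} reads $1-\E e^{-u^2\Delta/2}=|1-\E e^{iuH}|^2$. Letting $u\to0$ gives $(\E H)^2=1/2$. Since $T_1$ has density $\PP(\Delta>t)$, we get $|f(u)|^2=\E e^{-u^2T_1/2}$ for real $u$. In the closed upper half-plane $f$ has no zeros, and $\log|f|$ grows at most logarithmically. The Poisson formula therefore gives
\[
\log\E e^{-t\Upsilon}=\frac1\pi\int_0^\infty\frac{t}{t^2+u^2}\log\E\big[e^{-u^2T_1/2}\big]du .
\]
Divide by $-t$ and let $t\downarrow0$.
\end{proof}

We return to the diffusion. The following estimate controls the cost of a long gap. Put
\[
\Gamma(t,y)=\E_y\int_0^t\Lambda_s\theta_r'(X_s)^+ds .
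\]

\begin{lemma}\label{L7}
For $y\ge y_r$ and deterministic $t$ we have $G(y,t)\le\Gamma(t,y)$. For every compact $E\subset(x^*_{r_0},\infty)$ there are $\bar x$ and $C$ such that, uniformly in $y\in E$ and $r\in\RR$,
\begin{gather}
\Gamma(t,y)\le C\big(t+k_{\bar x}(2t)\one_{\{t>1\}}\big),\label{gam1}\\
\E\big|\lambda\Gamma(T_1/\lambda,y)-T_1\theta_r'(y)^+\big|\to0\qquad\text{as }\lambda\to\infty .\label{gam2}
\end{gather}
\end{lemma}
\begin{proof}
Differentiating \eqref{hjb} gives $\hat\A q_r=\theta_r'-\ell_r'$ almost everywhere. Since $q_r(y)=0$, the first claim follows from \eqref{ito}, localization and Fatou's lemma.

Let $E'\subset(x^*_{r_0},\infty)$ be a compact interval with $E$ in its interior, and let $\bar x=\max E'$. For $y,y'\in E'$, the path from $y'$ reaches $y$ by time $1$, without leaving a fixed larger compact set, with probability bounded below. On that event $\Lambda_{\zeta_y}$ is bounded below. Thus $\Gamma(t,y)\le C\Gamma(t+1,y')$. Integrate this over $y'\in E'$, using $(\theta_r')^+\le(\theta^\uparrow)'$ and $\Lambda\le\Phi'$. We obtain
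\[
\Gamma(t,y)\le Ck_{\bar x}(t+1),\qquad y\in E'.
\]
For $y\in E$ and $t\le1$, split $\Gamma(t,y)$ at the exit time from $E'$. As $t\to0$, the first part is $t(\theta_r'(y)^++o(1))$. The second is at most $Ck_{\bar x}(2)$ times the probability of exit by time $t$, which is $o(t)$. This proves \eqref{gam1}. Then \eqref{gam2} follows by dominated convergence on $\{T_1\le\lambda\}$ and by Assumption \ref{A3} on $\{T_1>\lambda\}$.
\end{proof}

Near the barrier we use the coordinates
\[
\chi(z)=F^{-1}\big(F(y_r)+z/\sqrt\lambda\big),\qquad Z^\lambda_t=\sqrt\lambda\,\big(F(X_{t/\lambda})-F(y_r)\big).
\]
A rule applied to $Z^\lambda$ and divided by $\lambda$ is a stopping time of $X$ with values in the signal times. We denote it by the same symbol. Every removal time arises in this way, since $W$ can be recovered from $X$.

\begin{lemma}\label{L8}
Fix $K,M>0$. The following hold as $\lambda\to\infty$, uniformly in $r\in\RR$, in the starting point and in the rule $\tau$.
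\begin{enumerate}[(a)]
\item Let $y\le\chi(-M)$. Given the path up to $\zeta_{\chi(-M)}$, the time $\tau^\circ=\lambda(\tau-\zeta_{\chi(-M)})^+$ is an extended rule for the shifted path and signals. If each of these satisfies $\E_{-M}\Psi_{K,M}(\tau^\circ)\ge b$, then
\[
\lambda G(y,\tau)\ge\kappa_r\frac{h_r(y)}{h_r(y_r)}\,(b-o(1)).
\]
\item Let $y=\chi(z)$ with $-M\le z\le K$. Suppose that $\tau\le d(\eta_K)$, and that $Z_\tau\ge-M$ on $\{\tau\le\eta_K\}$. Then
\[
\lambda G(y,\tau)\le\kappa_r\E_z\Psi(\tau)+o(1),\qquad \hat\PP_y(\eta_K<\tau)=\PP_z(\eta_K<\tau)+o(1).
\]
\end{enumerate}
Part (a) does not use Assumption \ref{A3}.
\end{lemma}
\begin{proof}
Let $\zeta=\zeta_{\chi(K)}$. Under $\hat\PP_y$ the signals keep their law and remain independent of $X$. By Lemma \ref{L1}, the part of $G(y,\tau)$ incurred up to $\zeta$ equals
\begin{equation}\label{before}
h_r(y)\,\hat\E_y\Big[\int_0^{\tau\wedge\zeta}\frac{\ell_r'}{h_r}(X_t)dt+p_r(X_\tau)\one_{\{\tau\le\zeta\}}\Big].
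\end{equation}
If $\tau\le d(\eta_K)$, then by Lemma \ref{L7} the remaining part is at most
\begin{equation}\label{after}
\frac{h_r(y)}{h_r(\chi(K))}\,\hat\E_y\Big[\Gamma\Big(\frac{d(\eta_K)-\eta_K}{\lambda},\chi(K)\Big);\ \eta_K<\tau\Big].
\end{equation}

At $y_r$, the function $\Theta_r-\theta_r$ vanishes and has derivative $-\kappa_r$. Also $m'/m_r=2/(\sigma^2h_r)$. Hence, uniformly in $r$ and in $z\in[-M,K]\setminus\{0\}$,
\begin{equation}\label{local}
\frac{\ell_r'}{h_r}(\chi(z))=\frac{\kappa_r+o(1)}{h_r(y_r)}\one_{\{z>0\}},\qquad
\lambda p_r(\chi(z))=\frac{\kappa_r+o(1)}{h_r(y_r)}(z^-)^2 .
\end{equation}

Under $\hat\PP$, the process $Z^\lambda$ is a Brownian motion with a drift that is $O(\lambda^{-1/2})$ on bounded sets, uniformly in $r$. Start it in $[-M,K]$. By Girsanov's theorem, its law up to the time $N\wedge\eta_K$ or the first visit to $-N$ converges in total variation to the Brownian law, for each $N$. Brownian motion reaches $K$ before time $N$ and before visiting $-N$ with probability tending to one as $N\to\infty$. So the laws of the paths stopped at $\eta_K$ also converge in total variation, uniformly.

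From any point of $[0,K]$, the level $K$ is reached within unit time with probability bounded below. Thus $\int_0^{\eta_K}\one_{\{Z^\lambda>0\}}dt$ has geometric tails, uniformly in $\lambda$, $r$ and the starting point. Moreover, $d(\eta_K)-\eta_K$ always has the law of $T_1$. It follows that the expectations of
\[
\Psi_{K,M}(\tau)\qquad\text{and}\qquad(d(\eta_K)-\eta_K)\one_{\{\eta_K<\tau\}}
\]
under $\hat\PP$ differ from their Brownian values by $o(1)$, uniformly over extended rules.

For (a), note that $p_r$ is non-increasing, so $p_r(X_\tau)\ge p_r(X_\tau\vee\chi(-M))$ in \eqref{before}. Now restart at $\zeta_{\chi(-M)}$ and use \eqref{local}. For (b), add \eqref{before} and \eqref{after}, and use \eqref{local} and \eqref{gam2}. The two Brownian expectations above add up to $\E_z\Psi(\tau)$.
\end{proof}

The diffusion and the costs enter the leading terms through
\[
\Sigma_r(x)=\theta_r'(y_r)\,\frac{\psi_r(x\wedge y_r)}{h_r(y_r)} .
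\]
By the \emph{threshold policy} at $y$ we mean the policy that, at each signal time, pushes the state down to $y$ if it is above $y$.

\begin{theorem}[Expansion of the thresholds]\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, with renewal signals. Let $\lambda\to\infty$ along a sequence, let $r=r_\lambda\in\RR$ converge to $\bar r$, and fix $x<y_{\bar r}$. Let $D^\lambda$ be the threshold policy at $y^\lambda$, and suppose that
\[
\sqrt\lambda\,\frac{y_r-y^\lambda}{\sigma(y_r)}\to s\in[-\infty,\infty].
\]
Then
\[
\lambda\Ex_r(x,D^\lambda)\to\Big(\frac a2+(s-\rho)^2\Big)\Sigma_{\bar r}(x).
\]
Consequently, any thresholds $y^*$ that are optimal among threshold policies for all initial states satisfy, uniformly in $r\in\RR$,
\[
y^*=y_r-\rho\,\sigma(y_r)\lambda^{-1/2}+o(\lambda^{-1/2}).
\]
\end{theorem}
\begin{proof}
Put $s_\lambda=\sqrt\lambda(F(y_r)-F(y^\lambda))$, which also tends to $s$. The removal times of $D^\lambda$ are given by the rule $\tau^{s_\lambda}$.

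\emph{Lower bound.} By \eqref{abel} we may assume $r>0$: replace each $r_\lambda=0$ by a sufficiently small positive rate. In Lemma \ref{L8}(a) we have $\tau^\circ\le\tau^{s_\lambda}$, with equality when $s_\lambda<M$. There are three cases.
\begin{itemize}
\item If $|s|<M$, then Fatou's lemma gives $\liminf\E_{-M}\Psi_{K,M}(\tau^{s_\lambda})\ge\E_{-M}\Psi_{K,M}(\tau^s)$. As $K\to\infty$, the right side increases to $a/2+(s-\rho)^2$.
\item If $s=-\infty$, then $\E_{-M}\Psi_{K,M}(\tau^\circ)=K^2$ for large $\lambda$.
\item If $s=\infty$, take $M$ so large that $\sup_{t\le T_1}|B_t|\le M/2$ with probability at least $1/2$. On that event, for large $\lambda$, we have $\tau^\circ\le T_1$ and $Z_{\tau^\circ}\le-M/2$. Hence $\E_{-M}\Psi_{K,M}(\tau^\circ)\ge M^2/8$.
\end{itemize}
In each case \eqref{labels} and \eqref{hint} give the required bound.

\emph{A uniform estimate.} Let $s$ be finite and fix $K_0=M>|s|+1$. Let $G^0$ denote the cost $G$ when time $0$ is a renewal epoch. We claim that for large $\lambda$,
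\begin{equation}\label{unif}
G^0(y,\tau^{s_\lambda})\le Ch_r(y)/\lambda,\qquad y<y^\lambda .
\end{equation}
Let $\mathcal U$ be the renewal measure. For $u\ge1$ and every $t$,
\[
\PP(d(t)-t>u)\le\mathcal U[0,1]\sum_{j\ge0}\PP(\Delta>u+j)\le\mathcal U[0,1]\,\PP(T_1+1>u),
\]
where $T_1$ is the stationary waiting time. By \eqref{gam1} and Assumption \ref{A3}, the term \eqref{after} with $K=K_0$ is therefore at most $Ch_r(y)/\lambda$. So is \eqref{before}, by \eqref{local} and the bound on the occupation time. Thus the expected cost up to $d(\eta_{K_0})$ is at most $Ch_r(y)/\lambda$.

Next, let $X$ start from $\chi(K_0)$, and put $N=\Lambda h_r(X)/h_r(\chi(K_0))$. This is a supermartingale, so
\[
\E[N_{u/\lambda};X_{u/\lambda}<y^\lambda]\le1-\E[N_{u/\lambda};X_{u/\lambda}\ge y^\lambda].
\]
For bounded $u$ we have $N_{u/\lambda}\to1$ in probability and $\PP(X_{u/\lambda}\ge y^\lambda)\ge1/2-o(1)$. The right side is then at most $2/3$ for large $\lambda$, and it is always at most $1$. Choose $u_0$ with $\PP(d(t)-t\le u_0)\ge1/2$ for all $t$. Writing $\delta=d(\eta_{K_0})/\lambda$ and using Lemma \ref{L1}, we obtain
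\[
\E_y[\Lambda_\delta h_r(X_\delta);\ \delta<\infty,\ X_\delta<y^\lambda]\le\tfrac56h_r(y).
\]
If the rule has not stopped by time $\delta$, it starts afresh from a renewal epoch below $y^\lambda$. Summing a geometric series proves \eqref{unif}.

\emph{Upper bound.} Return to stationary signals. Take $K\ge K_0$, $y=\chi(-M)$ and $\tau=\tau^{s_\lambda}\wedge d(\eta_K)$. By \eqref{unif} and the supermartingale property,
\[
\lambda G(y,\tau^{s_\lambda})\le\lambda G(y,\tau)+C\,\hat\PP_y(\eta_K<\tau),
\]
with $C$ independent of $K$. Proposition \ref{P1}(c) and the martingale property give $\PP_{-M}(\eta_K<\tau)\le C/K^2$. Hence, with $\omega$ as in the proof of Lemma \ref{L6},
\[
\E_{-M}\Psi(\tau)\le\frac a2+(s_\lambda-\rho)^2+\omega(T_1,C/K^2).
\]
Apply Lemma \ref{L8}(b), and let $\lambda\to\infty$ and then $K\to\infty$. This gives
\[
\limsup\lambda G(\chi(-M),\tau^{s_\lambda})\le\kappa_{\bar r}\Big(\frac a2+(s-\rho)^2\Big).
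\]
Lemma \ref{L4} with $z=\chi(-M)$ turns this into the upper bound for $\Ex_r$, also when $r=0$.

Finally, an optimal threshold does at least as well as the one with $s=\rho$. So every subsequential limit $s$ for $y^*$ equals $\rho$. Compactness of $\RR$ gives the uniformity.
\end{proof}

We can now prove the main result. It covers all constrained policies and all signal processes in Assumption \ref{A2}.

\begin{theorem}[Expansion of the values]\label{T2}
Under Assumptions \ref{A1}--\ref{A3}, with $c$ defined by \eqref{cdef},
\[
\lambda\,\Ex_r(x)\xrightarrow{\lambda\to\infty}c\,\Sigma_r(x)+a\,r\,\big(\theta_r(x\vee y_r)-\theta_r(y_r)\big)
\]
uniformly in $r\in\RR$ and locally uniformly in $x\in I$. Here $\Ex_r=r(V-V_s)$ for $r>0$, and $\Ex_0=\beta-\beta_s$. The lower bound holds without Assumption \ref{A3}.
\end{theorem}
\begin{proof}
The limit is continuous in $(r,x)$. It therefore suffices to consider sequences $\lambda\to\infty$ along which $r$ and $x$ converge. Fix $K,M>0$.

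\emph{Lower bound.} Let $r>0$ and take any constrained policy. By Lemmas \ref{L6}(a) and \ref{L8}(a), together with \eqref{hint},
\[
r\lambda\int_l^{x\wedge\chi(-M)}G(y,\tau_y)dy\ge\big(c-e(K,M)\big)\Sigma_r(x)-o(1).
\]
For $y>y_r$ we have $G(y,\tau_y)\ge\E_y\int_0^{T_1/\lambda}\Lambda_t\ell_r'(X_t)dt$. By Fatou's lemma,
\[
r\lambda\int_{y_r}^{x\vee y_r}G(y,\tau_y)dy\ge a\,r\,\ell_r(x)-o(1).
\]
The error terms do not depend on the policy. Add the two bounds, use \eqref{labels}, and let $M\to\infty$ and then $K\to\infty$. The resulting bound is uniform in $r>0$, so \eqref{abel} extends it to $r=0$.

\emph{Upper bound.} For $y\in I$, let $\bar\tau_y$ be the rule $\tau^{K,M}$ applied to the path $\Phi(y)$. Since the flow is increasing, $\bar\tau_y$ is non-increasing in $y$. It is at least the time that $\Phi(y)$ needs to reach $[\chi(-M),\infty)$, so $\bar\tau_y\to\infty$ as $y\downarrow l$. Hence
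\[
Y_t=x\wedge\sup\{y:\bar\tau_y>t\}
\]
defines a constrained policy. On each path its removal times equal $\bar\tau_y$ for all but countably many $y\le x$, so we may use $\bar\tau_y$ in Lemma \ref{L4}. We consider three ranges of $y$.
\begin{itemize}
\item For $y\le\chi(-M)$, Lemmas \ref{L4}, \ref{L8}(b) and \ref{L6}(c) give
\[
\lambda G(y,\bar\tau_y)\le\kappa_r\frac{h_r(y)}{h_r(y_r)}\big(v(-M)+e(K,M)+o(1)\big).
\]
\item For $\chi(-M)<y<\chi(K)$, Lemma \ref{L8}(b) shows that $\lambda G(y,\bar\tau_y)$ is bounded. This interval has length $O(\lambda^{-1/2})$.
\item For $\chi(K)\le y\le x$ we have $\bar\tau_y=T_1/\lambda$. Lemma \ref{L7} gives $\lambda G(y,\bar\tau_y)\le a\theta_r'(y)+o(1)$ uniformly in $y$.
\end{itemize}
By \eqref{labels} and \eqref{hint} when $r>0$, and by \eqref{erg} when $r=0$,
\[
\lambda\Ex_r(x)\le\big(v(-M)+e(K,M)\big)\Sigma_r(x)+a\,r\,\ell_r(x)+o(1).
\]
Letting $M\to\infty$ and then $K\to\infty$ completes the proof.
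\end{proof}

\begin{corollary}
Let Assumptions \ref{A1}--\ref{A3} hold, except where (d) says otherwise.
\begin{enumerate}[(a)]
\item If $r_0=0$, then as $(r,\lambda)\to(0,\infty)$ in any manner, $rV(x)\to\beta_s$ and
\[
rV(x)-\beta=rV_s(x)-\beta_s+o(1/\lambda).
\]
\item For renewal signals, the threshold policy at $y_r-\rho\sigma(y_r)/\sqrt\lambda$ is optimal among all constrained policies up to an error $o(1/\lambda)$, for fixed $r\in\RR$ and $x<y_r$.
\item For reversible signals $c\ge1/4$, with equality exactly when the signal times are periodic.
\item Drop Assumption \ref{A3}, and let Assumption \ref{A2} hold with $a=\infty$ instead. Then $\lambda\Ex_r(x)\to\infty$ for all $r\in\RR$ and $x\in I$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from the uniformity in Theorem \ref{T2} and from $rV_s\to\beta_s$. Part (b) follows by comparing the two theorems. For (c), note that $c=\E\Delta^2/4$ and $\E\Delta=1$.

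For (d), add an independent stationary periodic process of period $P$ to the signals, and record the type of each point and the history in its mark. This can only lower the value. The new mean waiting time $a_P$ is finite and tends to infinity with $P$. The lower bound in Theorem \ref{T2} does not use the normalization of the intensity. With Proposition \ref{P1}(a), it gives $\liminf\lambda\Ex_r(x)\ge a_P\Sigma_r(x)/5$.
\end{proof}

Whether $c\ge1/4$ also holds for all non-reversible signals is left open. Proposition \ref{P1}(a) gives only $c\ge1/10$.

\section{Illustration}

\subsection{Brownian motion with drift}
Let $dX_t=\mu\,dt+dW_t$ on $\mathbb R$, with $\mu>0$ and $\pi(x)=x^2$. This diffusion is transient, so the vanishing discount results of \cite{LS} do not apply to it. Assumption \ref{A1} holds on every interval $[0,r_1]$. Since $k_x(t)\le C_x(1+t)^3$, Assumption \ref{A3} holds when $\E T_1^3<\infty$. With $A_r=\mu+\sqrt{\mu^2+2r}$ we find
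\[
y_r=\frac{\gamma r}2+\frac1{A_r},\qquad \Sigma_r(x)=e^{-(A_r-2\mu)(y_r-x)^+}.
\]
In particular $\Sigma_0=1$, and so $\lambda(\beta-\beta_s)\to c$.

For Poisson signals, $c=1/2$ and $\rho=1/\sqrt2$. This agrees with the exact solution obtained from \cite{LSe}, in which the optimal threshold is $y_0-\varepsilon_\lambda$ and $\beta-\beta_s=\varepsilon_\lambda^2$, where $\varepsilon_\lambda=(\sqrt{\mu^2+2\lambda}-\mu)^{-1}$. By Theorem \ref{T1}, using the uncorrected barrier $y_0$ doubles the loss to first order.

For periodic signals, $c=1/4$ and $\rho=0.5826\ldots$ is the constant of \cite{Ch,Si}. The uncorrected barrier has coefficient $1/4+\rho^2=0.589\ldots$, which matches the simulated constant in \cite{DW2}. For gamma-distributed gaps with shape parameter $k$, we get $c=(k+1)/(4k)$.

\subsection{Ornstein--Uhlenbeck process}
Let $dX_t=-\delta X_tdt+dW_t$, with $\delta>0$ and $\pi(x)=|x|$. Assumption \ref{A1} holds on $[0,r_1]$ when $\gamma(\delta+r_1)<1$. Here $k_x(t)\le C_xt$, so Assumption \ref{A3} adds nothing to the condition $a<\infty$. For every signal process in Assumption \ref{A2},
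\[
\beta-\beta_s=\frac c\lambda\,\frac{(1-\gamma\delta)\,e^{-\delta y_0^2}}{2\int_{-\infty}^{y_0}e^{-\delta z^2}dz}+o\Big(\frac1\lambda\Big).
\]
By part (d) of the corollary, a stationary signal process of unit intensity therefore causes a loss of order $1/\lambda$ in this model if and only if its mean waiting time is finite.

As an example with dependent gaps, let the signals arrive at rate $1+\epsilon$ or $1-\epsilon$, where $0<\epsilon<1$, according to a stationary two-state Markov chain that switches at rate $\nu$. Suppose that each signal reveals the current state of the chain. These signals are reversible. Solving the two linear equations for the mean waiting times gives
\[
c=\frac a2=\frac{1+2\nu}{2(1+2\nu-\epsilon^2)} .
\]
This exceeds the Poisson value $1/2$ and approaches it as the switching becomes fast.

\end{document}
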